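# A Short Proof of the Convergence of Collocation for Smoothed Potentials

Claude

*Autonomous unpublished manuscript*

**Summary.** — Let the anomalous potential $T$ belong to a rotation invariant Hilbert space $H_K$ of functions harmonic outside a sphere, with bounded reproducing kernel. Let the observations be exact and given by a complete sequence of bounded functionals. Sansò and Tscherning proved that collocation with the empirical covariance function of $T$, applied to a smoothed version of $T$, converges uniformly to that smoothed version.

We obtain this theorem from three inequalities. The point is that the optimal collocation weights do at least as well, in the mean over rotations, as the weights of the orthogonal projection in $H_K$. Neither the covariance operator nor the Hilbert space of the covariance function is needed. Under the same hypotheses the comparison gives an explicit error bound and, again for smoothed potentials, convergence in the norm of $H_K$.

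## 0. — INTRODUCTION

Collocation has two classical forms. In that of Krarup (1969), a potential $T\in H_K$ is approximated by its orthogonal projection on the span of the representers of the observations. If the representers are complete, convergence is immediate. In that of Moritz (1972), the weights minimize the squared error averaged over all rotations. This amounts to taking the empirical covariance function $C$ as kernel. The same reasoning then fails, because $T$ lies outside the corresponding space $H_C$ unless its harmonic expansion is finite (Tscherning, 1977).

Sansò and Tscherning (1980), cited below as ST, showed in their Theorem (4.I) that the second form does converge when $T$ is replaced by its mean over a neighbourhood of the identity rotation. Their proof rests on a factorization of the collocation operator through the square root of the covariance operator. Later work includes Krarup (1981), on a hybrid norm, and Sansò and Venuti (2011), on the stochastic interpretation. We know these two papers only from their summaries, and claim no priority over them for mean square convergence.

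Our proof deduces the convergence of the second form directly from that of the first, and its ingredients are known. The passage from the mean square error to the smoothed potential is also the last step of ST, (4.6)–(4.8). Bounding an optimal error by inserting other weights is a standard device in kernel interpolation: Wu and Schaback (1993) insert local weights, and Vazquez and Bect (2009, section 2) use a single nearby observation. Those choices are designed for point values. Here we insert Krarup's weights, which exist for arbitrary bounded observations and give a bound independent of the computation point. This choice makes the operator theory unnecessary.

Section 1 fixes the definitions and section 2 contains the proof. Section 3 is a supplement on convergence in norm.

## 1. — FORMULATION OF THE PROBLEM

a) — Let $\Omega$ be the exterior of the sphere of radius $R$. Let $H_K$ be the real Hilbert space with orthonormal basis and reproducing kernel

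$$v_{nm}(P)=\rho_n\Big(\frac{R}{r_P}\Big)^{n+1}Y_{nm}(P),\qquad K(P,Q)=\sum_{n\ge2}\ \sum_{|m|\le n}v_{nm}(P)\,v_{nm}(Q),$$

where $\rho_n>0$ and the $Y_{nm}$ are normalized spherical harmonics. The symbols $\langle\ ,\ \rangle$ and $\|\ \|$ refer to $H_K$. We make three hypotheses, all of which are in force in ST, section 4.

I - The kernel is bounded: $K(P,P)\le\kappa^2$ on $\bar\Omega$. Hence

$$|\varphi(P)|=|\langle K(P,\cdot),\varphi\rangle|\le\kappa\,\|\varphi\|,\qquad \varphi\in H_K,\ P\in\bar\Omega. \tag{1.1}$$

II - The potential $T$ belongs to $H_K$.

III - The observation functionals are bounded and complete. That is, $L_i\varphi=\langle K_i,\varphi\rangle$ for $i=1,2,\dots$, and the linear combinations of the $K_i$ are dense in $H_K$.

b) — All integrals are taken over the rotation group $G$, with its invariant measure $du$ of total mass one. We write $\|\ \|_2$ for the norm of $L^2(G)$ and put

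$$T_u(P)=T(uP).$$

A rotation transforms the harmonics of each degree by an orthogonal matrix, so $\|T_u\|=\|T\|$. The map $u\mapsto T_u$ is continuous into $H_K$, because its truncations at a finite degree are continuous and converge uniformly in $u$.

For $\chi\in L^2(G)$ we can therefore define the *smoothed potential* as a Bochner integral in $H_K$,

$$\chi(T)=\int\chi(u)\,T_u\,du. \tag{1.2}$$

Every bounded linear functional $L$ on $H_K$, in particular every point evaluation, passes under the integral:

$$L\,\chi(T)=\int\chi(u)\,LT_u\,du. \tag{1.3}$$

Let $\omega\subset G$ have measure $|\omega|>0$, and let $\chi_\omega$ equal $1/|\omega|$ on $\omega$ and zero elsewhere. This gives the $\omega$-smoothing of ST,

$$\chi_\omega(T)(P)=\frac1{|\omega|}\int_\omega T(uP)\,du,\qquad \|\chi_\omega\|_2=|\omega|^{-1/2}. \tag{1.4}$$

c) — The collocation estimate of $\varphi\in H_K$ from $N$ observations is

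$$S_N\varphi(P)=\sum_{i=1}^N\lambda_i(P)\,L_i\varphi. \tag{1.5}$$

By definition (Moritz' principle; ST, (1.22)–(1.23)), the weights $\lambda_i(P)$ minimize

$$\int\Big[T_u(P)-\sum_{i=1}^N a_i\,L_iT_u\Big]^2du \tag{1.6}$$

over all real $a_1,\dots,a_N$. As in ST, they are determined by the unsmoothed $T$, whatever the function $\varphi$ to which they are applied.

*Note*: Minimizing (1.6) is a least squares problem with $N$ unknowns, so a minimizer exists. With $t_i(u)=L_iT_u$, the normal equations are

$$\sum_{j=1}^N C_{ij}\,\lambda_j(P)=l_i(P),\qquad C_{ij}=\int t_i\,t_j\,du,\qquad l_i=\int t_i(u)\,T_u\,du. \tag{1.7}$$

For the empirical covariance function $C(P,Q)=\int T_u(P)T_u(Q)\,du$, formula (1.3) gives $l_i(P)=L_iC(P,\cdot)$ and $C_{ij}=L_iL_jC$. Thus (1.5) is the usual collocation formula, (1.24) of ST. If the matrix $\{C_{ij}\}$ is singular, we solve (1.7) with its pseudoinverse. In either case each $\lambda_i$ is a linear combination of the $l_j$, and so belongs to $H_K$.

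We have to prove that $S_N[\chi_\omega(T)]\to\chi_\omega(T)$ uniformly on $\bar\Omega$.

## 2. — THE CONVERGENCE THEOREM FOR SMOOTHED POTENTIALS

Let $\Pi_N$ be the orthogonal projection of $H_K$ on the span of $K_1,\dots,K_N$, which is Krarup's estimate. It is linear, and $\Pi_N\varphi=0$ whenever $L_1\varphi=\dots=L_N\varphi=0$. It is therefore a linear function of these $N$ numbers:

$$\Pi_N\varphi(P)=\sum_{i=1}^N\mu_i(P)\,L_i\varphi, \tag{2.1}$$

with $\mu_i\in H_K$ independent of $\varphi$.

For each $u$, the distance $\|T_u-\Pi_NT_u\|$ is at most $\|T\|$ and tends to zero by III. By dominated convergence,

$$\varepsilon_N:=\Big(\int\|T_u-\Pi_NT_u\|^2\,du\Big)^{1/2}\longrightarrow0. \tag{2.2}$$

Now let $F=\chi(T)$ and fix $P\in\bar\Omega$. Applying (1.3) to the bounded functional $\varphi\mapsto\varphi(P)-S_N\varphi(P)$, we get

$$
\begin{aligned}
|F(P)-S_NF(P)|^2&=\Big|\int\chi(u)\,\big[T_u(P)-S_NT_u(P)\big]\,du\Big|^2\\
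&\le\|\chi\|_2^2\int\big[T_u(P)-S_NT_u(P)\big]^2du\\
&\le\|\chi\|_2^2\int\big[T_u(P)-\Pi_NT_u(P)\big]^2du\\
&\le\|\chi\|_2^2\ \kappa^2\,\varepsilon_N^2 .
\end{aligned}
\tag{2.3}
$$

The first inequality is that of Cauchy–Schwarz. The second holds because the $\lambda_i(P)$ minimize (1.6), while the $\mu_i(P)$ are another choice of the $a_i$. The third is (1.1). The last member does not depend on $P$ and tends to zero, so we have proved

**Theorem (2.I)** (Sansò and Tscherning): *Under hypotheses I–III, for every $\chi\in L^2(G)$,*

$$\sup_{P\in\bar\Omega}\big|\chi(T)(P)-S_N[\chi(T)](P)\big|\le\kappa\,\|\chi\|_2\,\varepsilon_N\longrightarrow0. \tag{2.4}$$

*In particular, for every fixed $\omega$ of positive measure, $S_N[\chi_\omega(T)]$ converges to $\chi_\omega(T)$ uniformly on $\bar\Omega$, with error at most $\kappa\,\varepsilon_N/\sqrt{|\omega|}$.*

This contains Theorem (4.I) of ST, as well as their formula (4.8) for general $\chi$. Two of their standing assumptions were not used: that no degree variance of $T$ vanishes, and that $\{C_{ij}\}$ is invertible.

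REMARK 1 — To show that the minimum of (1.6) tends to zero uniformly, ST proceed as follows:

– they introduce the covariance operator $C$ on $H_K$ and show that it is nuclear and injective;

– they orthonormalize the observations with respect to $C$, and prove that the resulting sequence is complete;

– they derive the factorization $S_N=C^{1/2}Q_NC^{-1/2}$, where $Q_N$ is an orthogonal projection and $C^{-1/2}$ is unbounded;

– they express the minimum through $C-C^{1/2}Q_NC^{1/2}$, and use a theorem on compact operators to see that this tends to zero in norm.

All four steps are replaced by (2.1), (2.2) and the last two inequalities of (2.3).

REMARK 2 — Another proof can be assembled from the theory of integral equations of the first kind in reproducing kernel spaces (cf. Nashed and Wahba, 1974). One constructs $H_C$ and identifies it with the range of $\chi\mapsto\chi(T)$ under the quotient norm. One then checks that the $L_i$ remain bounded and complete there, and recognizes $S_N$ as an orthogonal projection of $H_C$. The proof above needs neither this second space nor these identifications. Apart from the form (1.5), all it uses about $S_N$ is the minimum property that defines it.

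## 3. — CONVERGENCE IN THE NORM OF $H_K$

ST close by pointing out that their theorem does not concern the topology of $H_K$. For smoothed potentials, the same comparison works in that topology too.

**Theorem (3.I)**: *Under hypotheses I–III, for every $\chi\in L^2(G)$,*

$$\|\chi(T)-S_N[\chi(T)]\|\le\|\chi\|_2\,\varepsilon_N\longrightarrow0. \tag{3.1}$$

To prove it, put $e_u=T_u-S_NT_u$ and $d_u=S_NT_u-\Pi_NT_u$. The normal equations (1.7) say that

$$\int t_i(u)\,e_u\,du=l_i-\sum_{j=1}^NC_{ij}\,\lambda_j=0,\qquad i=1,\dots,N.$$

By (1.5) and (2.1) we have $d_u=\sum_i t_i(u)\,(\lambda_i-\mu_i)$, and hence $\int\langle e_u,d_u\rangle\,du=0$. Consequently

$$\int\|e_u\|^2du\le\int\|e_u+d_u\|^2du=\varepsilon_N^2. \tag{3.2}$$

Finally, (1.3) gives $\chi(T)-S_N[\chi(T)]=\int\chi(u)\,e_u\,du$. The norm of this integral is at most $\int|\chi(u)|\,\|e_u\|\,du$, so (3.1) follows from Cauchy–Schwarz and (3.2), q.e.d.

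Both theorems concern exact observations of the smoothed potential. The factor $|\omega|^{-1/2}$ grows without bound as $\omega$ shrinks to the identity, and nothing is asserted here about the convergence of $S_NT$ to the unsmoothed $T$.
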